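\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{notation}{Notation}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\Est}{E^{\rm st}}
\newcommand{\Esp}{E^{\rm sp}}
\newcommand{\Ene}{E^{\rm ne}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{The Equilibrium Payoff Correspondences\\ of Stochastic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For every number $N\ge2$ of players, we determine exactly how the sets of stationary, subgame-perfect, and Nash equilibrium payoffs of a finite stochastic game can depend on the discount factor.
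\end{abstract}

\section{Introduction}

Stochastic games (Shapley, 1953) are the basic model of long-run interaction in a changing environment. A finite stochastic game attaches to each discount factor $\lambda$ three nested sets: the payoffs of its stationary equilibria, of its subgame-perfect equilibria, and of its Nash equilibria. With one player all three reduce to the value, and Lehrer, Solan, and Solan (2016) found all the functions of $\lambda$ that arise. With several players, familiar arguments yield a few restrictions. The three correspondences are bounded and have closed graphs. The graph of the stationary one is semi-algebraic (see Neyman, 2003), and by a theorem of Browder (1960) one of its connected components stretches over all discount factors. With two players, each set of stationary equilibrium payoffs is a finite union of rectangles.

In this paper we show that there are no other restrictions: any three nested correspondences with these properties come from a single finite game, with no auxiliary players. Thus, already with two players, the equilibrium payoffs consist of a semi-algebraic core together with an \emph{arbitrary} bounded closed set of pairs (discount factor, payoff).

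The closest earlier characterizations concern one-shot games. Lehrer, Solan, and Viossat (2011) proved that the equilibrium payoff sets of bimatrix games are the finite unions of rectangles. Levy (2016) and Vigeral and Viossat (2016) realized every nonempty compact semi-algebraic set with the help of auxiliary players, Levy also represented semi-algebraic functions and correspondences, and Vigeral (2023) removed the auxiliary players when $N\ge3$. For discounted games, irregular behavior is known through examples: payoff sets can be fractal (Berg and Kitti, 2014), can have infinitely many extreme points (Abreu, Brooks, and Sannikov, 2020), and can diverge as $\lambda\to1$ (Renault and Ziliotto, 2020). Ummels and Wojtczak (2011) simulated computing machines by equilibria of undiscounted games.

\section{The Model and the Main Theorem}

\begin{definition}
An $N$-player \emph{stochastic game} consists of
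\begin{itemize}
\item a finite set $S$ of states, one of which is the initial state;
\item a finite nonempty set $A_i(s)$ of actions for each player $i$ and state $s$;
\item a payoff vector $r(s,a)\in\R^N$ and a distribution $q(\cdot\mid s,a)\in\Delta(S)$ of the next state, for each state $s$ and action profile $a\in\prod_iA_i(s)$.
\end{itemize}
\end{definition}

The players observe the current state and all past states and actions, and use behavior strategies. For $\lambda\in(0,1)$, the payoff of a strategy profile is the expectation of $(1-\lambda)\sum_{n\ge1}\lambda^{n-1}r(s_n,a_n)$. A Nash equilibrium is \emph{subgame perfect} if it induces a Nash equilibrium after every finite history. A \emph{stationary equilibrium} is a profile that depends only on the current state and is a Nash equilibrium from every state. The payoffs from state $s$ of stationary, subgame-perfect, and Nash equilibria form sets
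\[ \Est_\lambda(s)\subseteq\Esp_\lambda(s)\subseteq\Ene_\lambda(s), \]
which are nonempty by Fink (1964). They depend only on the states reachable from $s$.\footnote{A stationary equilibrium on those states extends to the whole game: replace them by absorbing states that pay the equilibrium payoffs, and apply Fink's theorem.} We often omit $\lambda$. The \emph{equilibrium triple} of the game consists of the three correspondences that map $\lambda$ to these sets at the initial state.

Given continuation payoffs $w(a,s')\in\R^N$, let $\Gamma(s,w)$ be the one-shot game with entries
\[ (1-\lambda)r(s,a)+\lambda\sum_{s'}q(s'\mid s,a)\,w(a,s'). \]
A stationary profile $\alpha$ with payoffs $v=(v(s'))_{s'\in S}$ is an equilibrium if and only if $\alpha(s)$ is an equilibrium of $\Gamma(s,v)$ for every $s$.

We use the following facts from Bochnak, Coste, and Roy (1998, Chapter 2). Semi-algebraic sets are stable under projection and closure, and admit cell decompositions. They have finitely many connected components, each of which is semi-algebraic and connected by continuous semi-algebraic paths. A bounded semi-algebraic function of one variable has one-sided limits.

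\begin{notation}
(i) A correspondence from $(0,1)$ to $\R^N$ is \emph{regular} if its graph is bounded and is closed in $(0,1)\times\R^N$.\\
(ii) $\calF_N$ is the set of regular correspondences $F$ such that
\begin{enumerate}
\item[a)] the graph of $F$ is semi-algebraic;
\item[b)] some connected component of the graph projects onto $(0,1)$;
\item[c)] if $N=2$, each $F(\lambda)$ is a finite union of rectangles $[a,b]\times[c,d]$, possibly degenerate.
\end{enumerate}
\end{notation}

\begin{proposition}\label{prop:nec}
If $(F,E,E')$ is the equilibrium triple of an $N$-player stochastic game, then $F\in\calF_N$, and $E$ and $E'$ are regular.
\end{proposition}

\begin{proof}
The space of strategy profiles is compact in the product topology, the stationary profiles form a closed subset of it, and the payoff after any history is jointly continuous in $\lambda$ and the profile. Hence the three correspondences are regular. The triples $(\lambda,\alpha,v)$ in which $\alpha$ is a stationary equilibrium with payoffs $v$ are defined by finitely many polynomial conditions, which gives (a).

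Browder's (1960) theorem states that if $X\subset\R^n$ is nonempty, compact, and convex, and $\Psi:[a,b]\times X\to X$ is continuous, then $\{(\lambda,x):\Psi(\lambda,x)=x\}$ has a connected subset that projects onto $[a,b]$. Let $X$ be the set of stationary profiles, and let $\Psi(\lambda,\alpha)$ apply to each $\alpha(s)$ Nash's fixed-point map for $\Gamma(s,v)$, where $v$ is the payoff of $\alpha$. The fixed points are the stationary equilibria. So for every $[a,b]\subset(0,1)$ the projection of some component of the graph of $F$ covers $[a,b]$. There are finitely many components, and (b) follows.

Let $N=2$, and fix $\lambda$ and sets $B_i(s)\subseteq A_i(s)$. Let $Y_i$ be the set of stationary strategies of player $i$ that are supported in $B_i$, and against which, at every state $s$, all actions in $B_{3-i}(s)$ attain the maximum in the opponent's Bellman equation. The set of stationary equilibria is the union of the finitely many products $Y_1\times Y_2$. On such a product a player's payoff is the value of the decision problem he faces, which is a continuous semi-algebraic function of the opponent's strategy alone. The payoffs therefore form a product of two compact semi-algebraic subsets of $\R$. This gives (c).
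\end{proof}

Our main theorem asserts that this list of properties is complete.

\begin{theorem}\label{thm:main}
Let $N\ge2$. A triple $(F,E,E')$ of correspondences from $(0,1)$ to $\R^N$ is the equilibrium triple of some $N$-player stochastic game if and only if $F\in\calF_N$, both $E$ and $E'$ are regular, and $F(\lambda)\subseteq E(\lambda)\subseteq E'(\lambda)$ for every $\lambda$.
\end{theorem}

In particular, the stationary equilibrium payoff correspondences are exactly the members of $\calF_N$. The subgame-perfect ones, like the Nash ones, are exactly the regular correspondences that contain a member of $\calF_N$. Here are four consequences for two players, each valid for both Nash and subgame-perfect equilibria.
\begin{itemize}
\item Every nonempty compact subset of $\R^2$ is the equilibrium payoff set of some game, at all discount factors at once.
\item For every closed subset $L$ of $(0,1)$ there is a game whose equilibrium payoffs are $(0,0)$ and $(1,1)$ when $\lambda\in L$, and only $(0,0)$ otherwise.
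\item A function of $\lambda$ is the unique equilibrium payoff of some game if and only if it is bounded, continuous, and semi-algebraic.
\item Suppose the only equilibrium payoff is $(0,0)$ for $\lambda<\frac12$ and $(1,1)$ for $\lambda>\frac12$. At $\lambda=\frac12$ the payoff set can consist of two sides of the unit square, but it cannot be the diagonal.
\end{itemize}

Section \ref{sec:ver} shows how to add to a game the payoffs that solve a given system of conditions, and no others. Section \ref{sec:sa} realizes $(F,F,F)$, and Section \ref{sec:compact} shows that such systems describe all compact sets. After a positive affine change of payoffs, we assume that the given correspondences take values in $[0,1]^N$.

Two standard tools will be used throughout. The first is the recursive method of Abreu, Pearce, and Stacchetti (1990).

\begin{lemma}\label{lem:step}
Let $*\in\{{\rm sp},{\rm ne}\}$.
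\begin{enumerate}
\item[a)] Consider an equilibrium of kind $*$ from $s$, with payoff $u$ and first-stage mixed profile $\alpha$. Let $w_i(a,s')$ be player $i$'s best-reply payoff against the others' continuation strategies after $(a,s')$. Then $\alpha$ is an equilibrium of $\Gamma(s,w)$ with payoff $u$, and $w(a,s')\in E^*(s')$ whenever $\alpha(a)q(s'\mid s,a)>0$.
\item[b)] If $w(a,s')\in E^*(s')$ for all $(a,s')$, then all equilibrium payoffs of $\Gamma(s,w)$ lie in $E^*(s)$.
\item[c)] Let $W\subset\R^N$ be bounded. Suppose each point of $W$ is an equilibrium payoff of some $\Gamma(s,w)$ with $w(a,s)\in W$, and $w(a,s')\in\Esp(s')$ for $s'\ne s$. Then $W\subseteq\Esp(s)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) holds because an equilibrium induces an equilibrium of the same kind after every history of positive probability, and a player may deviate in the first stage and then best reply. For (b), follow the first stage by equilibria that yield $w$. For (c), repeat the decomposition as long as the play stays in $s$. Boundedness implies that the promised payoffs are the actual ones, and the one-shot deviation principle applies.
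\end{proof}

A \emph{lattice polynomial} is a function built from polynomials by finitely many sums, maxima, and minima. The negative of a lattice polynomial is again one.

\begin{lemma}\label{lem:sign}
\begin{enumerate}
\item[a)] Every closed semi-algebraic set is the zero set of a nonnegative lattice polynomial.
\item[b)] For every continuous semi-algebraic $f:\R\to\R$ there is a lattice polynomial $G(t,v)$ that has the same sign as $f(t)-v$.
\end{enumerate}
\end{lemma}

\begin{proof}
By the finiteness theorem (Bochnak, Coste, and Roy, 1998, Theorem 2.7.2), an open semi-algebraic set has the form $\bigcup_i\bigcap_j\{P_{ij}>0\}$ with finitely many polynomials $P_{ij}$. Its complement is the zero set of $\max\{0,\max_i\min_jP_{ij}\}$. For (b), subtract the function associated with $\{v\le f(t)\}$ from the one associated with $\{v\ge f(t)\}$.
\end{proof}

Functions on a closed interval are extended to $\R$ by constants when needed.

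We will describe a new state $s$ through $\Gamma(s,w)$. Given $c,d\in\R^N$, $p\in[0,\frac12]$, and a state $s'$, the entry at a profile $a$ can be made equal to
\begin{equation}\label{eq:entry}
c+\lambda d+\lambda p\,w(a,s').
\end{equation}
Indeed, pay $c$, move to $s'$ with probability $p$, and otherwise move to an absorbing state with the constant payoff $(c+d)/(1-p)$. Unless a transition is mentioned, $p=0$. We split a player's payoff into a \emph{transfer}, which does not depend on his own action, and a \emph{score}. When these are given as affine functions of an opponent's mixed action, the entries are their values at the pure actions.

\section{Verification States}\label{sec:ver}

A state is a \emph{source} if no transition leads to it. It is \emph{quiet} if players $3,\dots,N$ receive $0$ in it and in all states reachable from it; payoffs from quiet states are written as pairs.

A \emph{specification} consists of
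\begin{itemize}
\item two nonempty polytopes $X,Y\subseteq[0,1]^n$, whose points are denoted $\xi$ and $\eta$ respectively;
\item an affine \emph{output} of the form $o(\xi,\eta)=(o_1(\eta),o_2(\xi),\dots,o_N(\xi))$;
\item finitely many \emph{links}
\[ \rho_k(\xi,\eta)=\left(\frac{f_k(\eta)}{g_k(\eta)},\frac{f'_k(\xi)}{g'_k(\xi)}\right)\ \longrightarrow\ s_k, \]
where $s_k$ is a quiet state, the four functions are affine, $g_k>0$ on $Y$, and $g'_k>0$ on $X$.
\end{itemize}
For a family $W=(W(s'))_{s'}$ of sets of payoffs, put
\[ Z(W):=\{o(\xi,\eta):\xi\in X,\ \eta\in Y,\ \rho_k(\xi,\eta)\in W(s_k)\text{ for all }k\}. \]

\begin{lemma}\label{lem:ver}
Given a specification and a \emph{default} state $s_0$, one can add a state $s$ for which the following hold at every $\lambda$. Links may point to $s$ itself if $s_0$ is absorbing with payoff $0$ and $o_3=\dots=o_N=0$.
\begin{enumerate}
\item[a)] $E^*(s_0)\cup Z(E^*)\subseteq E^*(s)\subseteq E^*(s_0)\cup Z(\conv E^*)$ for $*\in\{{\rm sp},{\rm ne}\}$.
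\item[b)] If $W(s')=\Esp(s')$ for $s'\ne s$ and $W(s)\subseteq Z(W)$, then $W(s)\subseteq\Esp(s)$.
\item[c)] If $s_0$ is a source and no link points to $s_0$ or $s$, then $s$ is a source and $\Est(s)=\Est(s_0)\cup\bigcup_vZ(v)$. Here $v$ ranges over the payoffs of stationary equilibria, viewed as families of singletons.
\end{enumerate}
\end{lemma}

\begin{proof}
Players 1 and 2 will encode $\xi$ and $\eta$ in their mixed actions, and a faulty encoding will drive both of them to the default game.

The \emph{working} actions of player 2 are an idle action, one action for each coordinate, and one for each link. For $\eta\in Y$, let $y(\eta)$ give probability $\delta\eta_j$ to coordinate $j$, probability $\delta g_k(\eta)$ to link $k$, and the rest to the idle action. Here $\delta>0$ is so small that the idle probability $y_0$ is always at least $\frac12$. The set $\widehat Y=y(Y)$ is a polytope. Hence there are finitely many affine functions $\varphi$ of the probabilities of the working actions such that a mixed action $y$ lies in $\widehat Y$ if and only if $\varphi(y)\le0$ for all of them. The working actions of player 1, $x(\xi)$, and $\widehat X$ are defined symmetrically. Since $\eta$ can be read linearly from $y(\eta)$, every affine function of $\eta$ extends to an affine function of $y$; we use the same letter for the extension.

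Besides his working actions, player 1 has a \emph{test} action for each $\varphi$, and the \emph{default} actions $A_1(s_0)$. The same goes for player 2. Each player $i\ge3$ has the actions $A_i(s_0)$. If players 1 and 2 both choose default actions, the payoffs and transitions are those of $s_0$. If both choose link $k$, the play moves to $s_k$ with probability $p\in(0,\frac12]$. Player 1's scores against $y$ are as follows:
\[
\begin{array}{ll}
\text{idle or coordinate action:}&0,\\
\text{test }\varphi:&\varphi(y),\\
\text{link }k:&\lambda p\,\bigl(y_k\bar w_{k,1}-\delta f_k(y)\bigr),\\
\text{default action:}&M(1-2y_0)+e.
\end{array}
\]
Here $y_k$ is the probability of link $k$, and $\bar w_k$ is the continuation payoff at $s_k$ after both players choose link $k$, averaged over the actions of players $3,\dots,N$. The term $e$ is the expectation of player 1's entry of $\Gamma(s_0,w)$ times the indicator that player 2 chooses a default action. Player 1's transfer is $-M$ when player 2 chooses a default action, and has expectation $o_1(\eta)$ under $y(\eta)$. When both choose default actions the terms $M$ and $-M$ cancel, as they should. Player 2's payoff is symmetric. Outside the default game, a player $i\ge3$ gets only a transfer, which depends on player 1's action and has expectation $o_i(\xi)$ under $x(\xi)$. All new entries have the form (\ref{eq:entry}).

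Let $R_0$ bound the absolute payoffs in the game that starts at $s_0$, let $R_1$ bound the functions $|\varphi|$, $|\delta f_k|$, and $|\delta f'_k|$ of both players, and set $M=R_0+R_1+2$. The absolute payoffs of the enlarged game have a bound $R$ that does not depend on $p$. Choose $p$ so that $pR\le1$.

Suppose each $w_i(a,s')$ lies between the least and the greatest payoff of player $i$ in the game that starts at $s'$. We claim that the equilibria of $\Gamma(s,w)$ are exactly
\begin{enumerate}
\item[(A)] the equilibria of $\Gamma(s_0,w)$, with the same payoffs; and
\item[(B)] the profiles in which players 1 and 2 use $x(\xi)$ and $y(\eta)$, and $\bar w_k=\rho_k(\xi,\eta)$ for all $k$. Their payoff is $o(\xi,\eta)$.
\end{enumerate}

If $y_0=0$, default actions score at least $M-R_0$ and the other actions at most $R_1+1$, so only default actions are best replies of player 1. The same holds for player 2 if $x_0=0$. Hence a profile of default actions is an equilibrium if and only if it is of type (A). Now consider an equilibrium with $y\notin\widehat Y$. Some test has a positive score, so $x_0=0$. Then player 2 uses only default actions, so $y_0=0$, and player 1 too uses only default actions. The case $x\notin\widehat X$ is symmetric.

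In the remaining case $x=x(\xi)$ and $y=y(\eta)$. Test and default actions then score at most $0$, and players $3,\dots,N$ are indifferent. The idle action and all links are played with positive probability. So the profile is an equilibrium if and only if all links score $0$, that is, $\bar w_k=\rho_k(\xi,\eta)$ for all $k$. Each player then receives just his transfer. This proves the claim. The last case did not use the bounds on $w_1$ and $w_2$ at the states $s_k$.

An equilibrium from $s$ whose first stage is of type (A) is an equilibrium of the same kind from $s_0$. Conversely, an equilibrium from $s_0$, completed by subgame-perfect play after the new action profiles, is an equilibrium of the same kind from $s$. Part (a) now follows from the claim and Lemma \ref{lem:step}(a,b), and Part (b) from Lemma \ref{lem:step}(c). In Part (c) the behavior at $s$ and $s_0$ affects no other state. Therefore $\Est(s)$ and $\Est(s_0)$ are the unions, over $v$, of the equilibrium payoffs of $\Gamma(s,v)$ and $\Gamma(s_0,v)$, and the claim applies again.
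\end{proof}

\section{Semi-Algebraic Correspondences}\label{sec:sa}

In this section we settle the case in which the three correspondences coincide.

\begin{theorem}\label{thm:sa}
For every $N\ge2$ and $F\in\calF_N$ there is an $N$-player game whose initial state is a source and whose equilibrium triple is $(F,F,F)$.
\end{theorem}

Let $K$ be the closure of the graph of $F$ in $[0,1]^{1+N}$. It is semi-algebraic, its section at each $\lambda\in(0,1)$ is $F(\lambda)$, and one of its components meets both $\{\lambda=0\}$ and $\{\lambda=1\}$.

\subsection{Three or more players}

Here a single stage suffices. The argument builds on the one-shot techniques of Bubelis (1979), Levy (2016), and Vigeral and Viossat (2016).

\medskip
\begin{proof}[Proof of Theorem \ref{thm:sa} for $N\ge3$]
Consider variables $z_k\in[0,B_k]$, each with a function $d_k(\lambda,z)$ called its \emph{drive}. A \emph{solution} is a point at which $d_k>0$ implies $z_k=B_k$, and $d_k<0$ implies $z_k=0$. Note that if, at a solution, $d_k$ has the sign of $b-z_k$ for some $b<B_k$, then $z_k=\max\{0,b\}$.

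Choose a continuous semi-algebraic path $\gamma=(\gamma_0,\dots,\gamma_N):[0,1]\to K$ with $\gamma_0(0)=0$ and $\gamma_0(1)=1$. By Lemma \ref{lem:sign} there are lattice polynomials $G_j(t,v)$ with the sign of $\gamma_j(t)-v$, and $H\ge0$ with zero set $K$. Take variables $t,v_0,\dots,v_N,u_1,\dots,u_N$ in $[0,2]$, with drives
\[ \lambda-v_0\ \text{ for }t,\qquad G_j(t,v_j)\ \text{ for }v_j,\qquad H(v_0,u)(v_j-u_j)\ \text{ for }u_j. \]
At a solution $v=\gamma(t)$. If $\gamma_0(t)<\lambda$ then $t=2$, and if $\gamma_0(t)>\lambda$ then $t=0$. Both are absurd, so $\gamma_0(t)=\lambda$ and $t<1$. If $H(\lambda,u)>0$ then $(\lambda,u)=\gamma(t)\in K$, which is absurd as well. Hence $u\in F(\lambda)$. Conversely, each $u\in F(\lambda)$ is part of a solution, because $\gamma_0$ takes the value $\lambda$.

The drives can be made polynomials of degree at most two in $z$, and affine in $\lambda$. Indeed, write every intermediate result of their evaluation as the difference of its positive and negative parts. The evaluation becomes a sequence of steps $z_k=\max\{0,Q_k\}$, where $Q_k$ has degree at most two in the earlier variables. Add each such $z_k$ as a variable, with drive $Q_k-z_k$ and with $B_k>0$ above the maximum of $Q_k$. The enlarged system has the same solutions in the original variables, and every solution satisfies $z_k<B_k$ for all $k$. Let $d_k(\lambda,z,z')$ be affine in each of its three arguments and equal to $d_k(\lambda,z)$ when $z'=z$.

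In the game, players 1 and 2 choose vertices $z$ and $z'$ of $\prod_k[0,B_k]$, player 3 chooses bits $h_k,h'_k$ for all $k$, and the other players have one action and score $0$. The scores of players 1, 2, and 3 are
\[ \sum_kz_k(h_k-\tfrac12),\qquad \sum_kz'_k(h'_k-\tfrac12),\qquad \sum_k\bigl(h_kd_k(\lambda,z,z')+h'_k(z_k-z'_k)\bigr). \]
Player 1's transfer is the $u_1$-coordinate of $z'$, and that of player $j\ge2$ is the $u_j$-coordinate of $z$. Payoffs depend only on the means of the mixed actions, which we denote by the same letters.

In equilibrium, $z'_k<z_k$ would force $h'_k=1$ and then $z'_k=B_k$, while $z'_k>z_k$ would force $h'_k=0$ and then $z'_k=0$. So $z'=z$. In the same way $z$ is a solution. Since $z_k<B_k$, we have $h_k,h'_k\le\frac12$ and $d_k\le0$. Every player's maximal score is thus $0$, and the payoff vector is $u\in F(\lambda)$. Conversely, a solution $z$ gives an equilibrium with $z'=z$, $h'_k=\frac12$, and $h_k=\frac12$ or $0$ according as $d_k=0$ or $d_k<0$. The play is absorbed after one stage, so the three kinds of equilibrium coincide.
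\end{proof}

\subsection{Two players}

With two players we have to use the dynamics. The main task is to find a game \emph{all} of whose Nash equilibrium payoffs lie in $F(\lambda)$. Lemma \ref{lem:ver} cannot provide it, since it needs such a game as its default.

A \emph{circuit} with a finite input set $J$ receives $\lambda$ and an input $\pi\in\Delta(J)$, and computes a finite list of nonnegative numbers, its \emph{gates}. There are two kinds of gates.
\begin{itemize}
\item A \emph{linear} gate equals $\max\{0,L\}$, where $L$ is a linear combination of $1$, the numbers $\pi(j)$, and earlier gates, with coefficients that are affine in $\lambda$.
\item A \emph{sampling} gate equals $(1+w)z$, where $z$ is an earlier gate and $w\ge0$ is a number called a \emph{sample}. Each sampling gate has its own sample, and is labeled by a state.
\end{itemize}
By storing real numbers as differences of gates, a circuit can form maxima, minima, and linear combinations whose coefficients are polynomials in $\lambda$. It can also multiply a nonnegative quantity by a new sample.

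A \emph{circuit pair} consists of finite sets $J_1,J_2$ and circuits $C_1,C_2$, where $C_i$ has input set $J_{3-i}$. One gate of $C_i$ is its \emph{output}, and for each $a\in J_i$ one gate of $C_i$ is the \emph{regret} of $a$. We require that, whatever $\lambda\in(0,1)$, the input, and the samples, the output is at most $1$ and at least one regret is $0$.

The next construction is a variant of an imitation game (McLennan and Tourky, 2010).

\begin{lemma}\label{lem:circuit}
To each circuit pair one can attach a state $s$, called a \emph{circuit state}, provided that the labels are earlier circuit states or $s$ itself, so that the following holds. For every $\lambda$ and $u\in\Ene(s)$ there are $\pi_1\in\Delta(J_1)$, $\pi_2\in\Delta(J_2)$, and for each $i$ a run of $C_i$ on $\pi_{3-i}$ in which
\begin{enumerate}
\item[a)] the sample of every gate with label $s'$ is the $i$th coordinate of a point of $\Ene(s')$;
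\item[b)] the output is $u_i$;
\item[c)] every $a\in\supp\pi_i$ has regret $0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We describe how player 2 holds $C_1$ and player 1 checks it; $C_2$ is treated symmetrically. Player 2 has an ordered list of \emph{registers}, which are disjoint sets of actions. First comes the input register $J_2$, then a single action for each gate of $C_1$, and last a single \emph{filler} action. Each player also has an idle action, and one \emph{check} action for each register of the opponent.

Let $n$ bound the number of registers of each player. Let $B$ bound $2$ plus the sum of the gates, in all runs of either circuit with samples in $[0,1]$. Put $\varepsilon=\frac1{4n}$ and $\kappa=\frac1{2B}$. Denote by $y_0$ the probability of player 2's idle action, and by $y_k$ the probability of his register $k$, which is \emph{empty} if $y_k=0$. Player 1's check of register $k$ scores
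\[
\begin{array}{ll}
y_0-y_k&\text{for the input register},\\
L(y)-y_k&\text{for a linear gate},\\
\lambda p\,\bigl((1+w_{k,1})y_j-y_k\bigr)&\text{for a sampling gate that multiplies gate }j,\\
y_0-\kappa&\text{for the filler}.
\end{array}
\]
In $L(y)$ the constant $1$ is replaced by $y_0$, and inputs and gates by the probabilities of their actions. The third line is obtained by moving to the label of gate $k$ with probability $p$ when player 1 checks $k$ and player 2 plays gate $j$. The vector $w_k$ is the continuation payoff after this move.

An action in player 2's register $k$ scores the probability that player 1 checks $k$, minus $\varepsilon$, with two corrections. For an input action $a\in J_2$ we subtract the probability that player 1 gives to the gate of $C_2$ that is the regret of $a$. For the action of a gate, the moves just described add a \emph{side effect}: the sum, over the sampling gates $l$ that multiply it, of $\lambda p\,w_{l,2}$ times the probability that $l$ is checked.

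Idle actions score $0$. Player 1's transfer is $1/\kappa$ if player 2 plays the output gate of $C_1$, and $0$ otherwise. All entries have the form (\ref{eq:entry}), and the absolute payoffs have a bound $R$ that does not depend on $p\in(0,\frac12]$. Choose $p$ so that $pR\le\varepsilon/2$.

Take a Nash equilibrium from $s$, with first-stage mixed actions $x,y$ and with $w$ as in Lemma \ref{lem:step}(a). From a circuit state each player guarantees $0$ by being idle. Hence $w_k\ge0$, even off the equilibrium path, and side effects lie in $[0,\varepsilon/2]$. Every action that is played scores at least $0$.

\emph{Step 1: A nonempty register is checked with positive probability.} Otherwise its actions would score at most $-\varepsilon/2$.

\emph{Step 2: $x_0>0$ and $y_0>0$.} Suppose $y_0=0$. The check of the first nonempty register of player 2 would have a negative score, contrary to Step 1. So all his registers are empty and he plays only checks, one of them with probability at least $1/n>\varepsilon$. The actions in the corresponding register of player 1 then have positive scores, so $x_0=0$. By the same argument, the registers of player 1 are empty and player 2 has an action with a positive score. But against such an $x$ the checks of player 2 score at most $0$, a contradiction. The case $x_0=0$ is symmetric.

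\emph{Step 3: The mixed actions encode runs.} By Step 2 the maximal score of each player is $0$. So all checks score at most $0$, with equality for nonempty registers by Step 1. This means that $y_k=y_0$ for the input register, $y_k=\max\{0,L(y)\}$ for a linear gate, $y_k=(1+w_{k,1})y_j$ for a sampling gate, and $y_0\le\kappa$. Dividing by $y_0$ we obtain an input $\pi_2$ and a run of $C_1$.

Consider a sampling gate $k$ that multiplies gate $j$. If $y_j>0$ then $y_k>0$, so $k$ is checked, the move to the label has positive probability, and $w_k$ is a Nash equilibrium payoff from the label. If $y_j=0$, the sample does not affect the run and can be replaced by one that satisfies (a). This proves (a).

The input actions of player 1 have equal scores apart from their regrets, one of which is $0$. This proves (c).

\emph{Step 4: $y_0=\kappa$.} The payoff $u_1$ is the transfer, namely $y_0/\kappa$ times the output, and so it lies in $[0,1]$. This applies to both players and to every Nash equilibrium from every circuit state, including $s$. Thus all samples lie in $[0,1]$. The idle action, inputs, and gates of player 2 therefore have total probability at most $\kappa B=\frac12$. Each register of player 1 contains an action from whose score no regret is subtracted, and this score is at most $0$. So each check of player 2 has probability at most $\varepsilon$, and together they have at most $\frac14$. Hence the filler is nonempty, $y_0=\kappa$, and (b) follows.
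\end{proof}

\begin{lemma}\label{lem:single}
For every continuous semi-algebraic $f:[0,1]\to[0,1]$ there is a circuit state $s_f$ with $\Ene_\lambda(s_f)=\{(f(\lambda),f(\lambda))\}$ for all $\lambda$.
\end{lemma}

\begin{proof}
The state will sample from itself. Different samples need not be equal, and we use monotonicity to control them.

Call a function $G(\lambda,t)$ on $[0,1]^2$ \emph{good} if there are $c>0$ and a function $\Phi(\lambda;w_1,\dots,w_m)$, computed by a circuit from its samples, that is nondecreasing in each sample on $[0,1]^m$ and satisfies
\[ \Phi(\lambda;t,\dots,t)=ct+G(\lambda,t). \]
The constant $c$ can be increased at will, by adding a multiple of a new sample. Hence sums, maxima, and minima of good functions are good. Polynomials in $\lambda$ are good. If $G$ is good, then so is $tG$. To see this, take a constant $b>0$ with $\Phi+b\ge0$ and three new samples $w,w',w''$. The function
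\[ (\Phi+b)\,w+c\,\bigl(w'+(1-w')w''\bigr) \]
is computed by a circuit, is nondecreasing in each sample, and equals $(b+2c)t+tG$ when all samples equal $t$. Consequently every lattice polynomial is good.

Let $G(\lambda,t)$ be a lattice polynomial with the sign of $f(\lambda)-t$, and take the corresponding $\Phi$ and $c$. Let $J_1,J_2$ be singletons with regret $0$, let both circuits output $\min\{1,\max\{0,\Phi/c\}\}$, and label all sampling gates by the new state $s_f$. Let $\beta\in[0,1]$ be the supremum of the $i$th coordinate on $\Ene_\lambda(s_f)$. By Lemma \ref{lem:circuit} and monotonicity,
\[ \beta\le\max\{0,\ \beta+G(\lambda,\beta)/c\}. \]
This fails if $\beta>f(\lambda)$. Similarly the infimum $\beta'$ satisfies $\beta'\ge\min\{1,\beta'+G(\lambda,\beta')/c\}$, which fails if $\beta'<f(\lambda)$. Since $\Ene_\lambda(s_f)$ is nonempty, the lemma follows.
\end{proof}

The correspondence $F$ need not have a continuous selection, because its graph may fold back or contain vertical pieces. To follow it, we cut it into simple parts. A \emph{block} is a set
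\[ \{(\lambda,u):\lambda\in I,\ \ f_i(\lambda)\le u_i\le g_i(\lambda)\text{ for }i=1,2\}, \]
where $I\subseteq[0,1]$ is a closed interval or a point, and $f_i\le g_i$ are continuous semi-algebraic functions from $[0,1]$ to $[0,1]$.

\begin{lemma}\label{lem:blocks}
If $F\in\calF_2$, then $K$ is a finite union of blocks.
\end{lemma}

\begin{proof}
Call $a$ a \emph{break} of the first coordinate at $\lambda$ if the section $\{b:(a',b)\in F(\lambda)\}$ is not constant for $a'$ in any neighborhood of $a$. Define breaks of the second coordinate likewise. As $F(\lambda)$ is a finite union of rectangles, there are finitely many breaks, all in $[0,1]$. They divide each axis into points and open intervals, and $F(\lambda)$ is a union of bounded cells of the resulting grid.

The set of pairs $(\lambda,a)$ in which $a$ is a break is semi-algebraic. By cell decomposition, $(0,1)$ splits into finitely many points and open intervals, over each of which the ordered breaks are continuous semi-algebraic functions of $\lambda$ and the list of cells contained in $F(\lambda)$ is constant. These functions extend continuously to the endpoints. The closure of the set swept out by one cell over one piece is therefore a block, and $K$ is the union of these closures.
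\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sa} for $N=2$]
A \emph{node} is a pair $(\ell,\phi)$, where $\ell\in[0,1]$ and $\phi:[0,1]\to[0,1]^2$ is continuous and semi-algebraic. There is a finite sequence of nodes that starts with $\ell=0$, ends with $\ell=1$, and satisfies:
\begin{quote}
$(\star)$ If $(\ell,\phi)$ and $(\ell',\phi')$ are consecutive and $\lambda\in(0,1)$ lies weakly between $\ell$ and $\ell'$, then $F(\lambda)$ contains the rectangle with opposite corners $\phi(\lambda)$ and $\phi'(\lambda)$.
\end{quote}
Indeed, a component of $K$ meets $\{\lambda=0\}$ and $\{\lambda=1\}$. By Lemma \ref{lem:blocks} we can therefore pass from the former set to the latter through finitely many points, each two consecutive ones lying in a common block. To pass from $(\ell,u)$ to $(\ell',u')$ in a block with lower corner $f=(f_1,f_2)$, use the nodes $(\ell,u)$, $(\ell,f)$, $(\ell',f)$, $(\ell',u')$, where $u$ and $u'$ are regarded as constant functions.

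Write each node three times in a row, and number the resulting list $(\ell_k,\phi_k)$, $k=0,\dots,m$. Let $J_1$ and $J_2$ be the even and the odd indices. On input $\pi_{3-i}$, the circuit $C_i$ computes the target
\[ \tau_i=\sum_{k\in J_{3-i}}\pi_{3-i}(k)\,(k+\lambda-\ell_k), \]
and the regret $\max\{0,|a-\tau_i|-1\}$ of each $a\in J_i$. Since $\ell_0=0$ and $\ell_m=1$, we have $\tau_i\in[0,m]$, so some regret is $0$. The output is $\min\{1,\sum_k\pi_{3-i}(k)w_k\}$, where $w_k$ is sampled from the state that Lemma \ref{lem:single} attaches to the $i$th coordinate $\phi_{k,i}$ of $\phi_k$.

Let $s$ be the circuit state of this pair, let $u\in\Ene_\lambda(s)$, and take $\pi_1,\pi_2$ from Lemma \ref{lem:circuit}. Then
\[ u_i=\sum_k\pi_{3-i}(k)\,\phi_{k,i}(\lambda)\qquad\text{and}\qquad\supp\pi_i\subseteq[\tau_i-1,\tau_i+1]. \]
Put $T=\supp\pi_1\cup\supp\pi_2$. Each support has diameter at most $2$, and $\tau_i$ differs from the mean of $\pi_{3-i}$ by less than $1$. So any two points of $T$ differ by less than $4$. Thus $T$ lies within four consecutive indices, and involves at most two nodes of the original sequence, which are consecutive.

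It is impossible that $\lambda>\ell_k$ for all $k\in T$. For let $a=\min T$, say $a\in J_i$. All points of $\supp\pi_{3-i}$ are at least $a+1$, so we would get $\tau_i>a+1$, although $a\in\supp\pi_i$. Considering $\max T$ shows that $\lambda<\ell_k$ cannot hold for all $k\in T$ either. Hence $(\star)$ applies, and $u\in F(\lambda)$. We have shown that $\Ene_\lambda(s)\subseteq F(\lambda)$. Note that $s$ is a source.

It remains to add all points of $F(\lambda)$. Apply Lemma \ref{lem:ver} once for each block of $K$, first with default $s$, and afterwards with the most recently added state as default. For a block with data $I,f_i,g_i$, take
\[ Y=\{\eta\in[0,1]^6:\eta_1\in I,\ \eta_2\le\eta_6\le\eta_3\},\qquad X=\{\xi\in[0,1]^6:\xi_4\le\xi_6\le\xi_5\}, \]
and the output $(\eta_6,\xi_6)$. For $j=1,\dots,5$, link $(\eta_j,\xi_j)$ to the state that Lemma \ref{lem:single} attaches to the $j$th of the functions $\lambda,f_1,g_1,f_2,g_2$. These states have unique equilibrium payoffs, so every set $Z(\cdot)$ in Lemma \ref{lem:ver}(a,c) is the section of the block at $\lambda$. The last state added is a source, and its three sets of equilibrium payoffs equal $F(\lambda)$.
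\end{proof}

\section{Compact Sets}\label{sec:compact}

In this section $N\ge2$ is arbitrary and all states are quiet. Lemma \ref{lem:ver} is always applied with $X=Y=[0,1]^n$, and with an absorbing default state whose payoff is $0$. Our first goal is to force the two players to encode the same vector.

\begin{lemma}\label{lem:diag}
There is a state $s_D$ such that $\Esp(s_D)=\Ene(s_D)=D:=\{(t,t):t\in[0,1]\}$ for all $\lambda$.
\end{lemma}

\begin{proof}
With no links and the constant output $(1,1)$, Lemma \ref{lem:ver} gives a state $s_B$ whose Nash and subgame-perfect payoffs are $(0,0)$ and $(1,1)$. Define $s_D$ by the links $(\eta_1,\xi_1)\to s_B$ and $(\eta_2,\xi_2)\to s_D$, and the output $\frac12(\eta_1+\eta_2,\ \xi_1+\xi_2)$. By Lemma \ref{lem:ver}(a), $\Ene(s_D)\subseteq[0,1]^2$, and the supremum $\beta$ of $|u_1-u_2|$ on this set satisfies $\beta\le\beta/2$. So $\Ene(s_D)\subseteq D$. Every $t\in[0,1]$ is the average of a bit and a point of $[0,1]$, so $D\subseteq\Esp(s_D)$ by Lemma \ref{lem:ver}(b).
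\end{proof}

For $P\subseteq[0,1]$ write $\widehat P=\{(t,t^2):t\in P\}$. By strict convexity,
\begin{equation}\label{eq:parabola}
(t,t^2)\in\conv\widehat P\quad\Longleftrightarrow\quad t\in P.
\end{equation}

\begin{definition}
A state $s$ \emph{represents} $P$ if $\Esp(s)=\Ene(s)=\widehat P$ for all $\lambda$. A \emph{system} is a finite list of conditions on $z\in[0,1]^n$, each of which is an affine equation, an equation $z_az_b=z_c$, or a condition $z_a\in P$ in which $P$ is represented by some state. A set is \emph{definable} if it is a coordinate projection of the set of solutions of a system.
\end{definition}

Definable sets are closed under finite products and intersections, and under projections. They are also closed under finite unions: a point lies in the union of two nonempty sets if and only if it equals $bz+(1-b)z'$, with $b^2=b$, $z$ in the first set, and $z'$ in the second.

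\begin{lemma}\label{lem:links}
Every system, after adding variables for the squares of its variables, can be translated into links with the following property. For each of the families $W=\Esp$, $\Ene$, $\conv\Esp$, $\conv\Ene$, we have $\rho_k(\xi,\eta)\in W(s_k)$ for all $k$ if and only if $\xi=\eta$ and this point solves the system.
\end{lemma}

\begin{proof}
The links $(\eta_a,\xi_a)\to s_D$, one for each variable, express $\xi=\eta$. Given this, an affine equation $L(z)=0$ is expressed by $(L(\eta),0)\to s_D$, and $z_az_b=z_c$ by
\[ \left(\frac{\eta_a+\eta_c}{1+\eta_b},\ \xi_a\right)\longrightarrow s_D. \]
For $z_a\in P$, let $z_c$ be the variable constrained to equal $z_a^2$, link $(\eta_a,\xi_c)$ to a state that represents $P$, and use (\ref{eq:parabola}).
\end{proof}

For a binary relation $Q$, let $Q^\infty$ be the set of points $t_0$ that start an infinite sequence with $(t_k,t_{k+1})\in Q$ for all $k$.

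\begin{lemma}\label{lem:rec}
If $Q\subseteq[0,1]^2$ is definable and contains $(0,0)$, then some state represents $Q^\infty$.
\end{lemma}

\begin{proof}
Take the links of Lemma \ref{lem:links} for a system that defines $Q$ in the variables $(t,t')$. Add a link from $(t',t'^2)$ to the new state $s$ itself, and let the output be $(t,t^2)$. In both pairs the first entry is read from $\eta$ and the second from $\xi$. By Lemma \ref{lem:ver}(a), $\Ene(s)=\widehat P$ for some set $P$ that contains $0$. By the same lemma and (\ref{eq:parabola}), each $t\in P$ has a $Q$-successor in $P$; for $t=0$ this is $0$. Hence $P\subseteq Q^\infty$. Conversely, each point of $Q^\infty$ has a successor in $Q^\infty$, so $\widehat{Q^\infty}\subseteq\Esp(s)$ by Lemma \ref{lem:ver}(b).
\end{proof}

The next proof stores the stacks of a machine in Cantor sets, and infinite advice in a real constant. Both devices are borrowed from Siegelmann and Sontag (1994).

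\begin{theorem}\label{thm:compact}
Every compact subset of $[0,1]^d$ is definable.
\end{theorem}

\begin{proof}
Let $\Omega$ be the set of infinite binary sequences, and put $c(\omega)=\sum_{n\ge1}\omega_n8^{-n}$. The map $c$ is injective. Its image is $Q^\infty$ for the definable relation $Q=\{(t,t'):8t-t'\in\{0,1\}\}$, and so is represented. Call a subset of $\Omega^k$ definable if its coordinatewise image under $c$ is. For a fixed finite word $v$, the relation $\omega=v\omega'$ is an affine equation in $c(\omega)$ and $c(\omega')$. Hence any relation on $\Omega^k$ given by finitely many rules
\begin{equation}\label{eq:rule}
(v_1\omega^1,\dots,v_k\omega^k)\ \longrightarrow\ (v'_1\omega^1,\dots,v'_k\omega^k),
\end{equation}
with fixed finite words $v_j,v'_j$, is definable.

We claim that if a definable relation $Q$ on $\Omega^k$ relates the all-zero tuple to itself, then $Q^\infty$ is definable. It suffices to have an injection of $\Omega^k$ into $[0,1]$ that has a definable graph and sends the all-zero tuple to $0$. We can then transport $Q$ to $[0,1]$, apply Lemma \ref{lem:rec}, and pull the result back.

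For $k=2$ the map $c(\omega)+2c(\omega')$ is such an injection, since its digits in base $8$ are $\omega_n+2\omega'_n\le3$. Apply the case $k=2$ to the four rules $(ab\,\omega,\ a\,\omega')\to(\omega,\omega')$, where $a$ and $b$ are bits. Here $Q^\infty$ is the graph of the map that keeps the odd-numbered terms of a sequence, so this graph is definable. Composing with a shift, the same holds for the even-numbered terms. We obtain a bijection $\Omega\to\Omega^2$ that has a definable graph and preserves zero. Iterating it gives such a bijection $\Omega\to\Omega^k$, and the claim follows for every $k$.

Now consider a deterministic Turing machine that reads finitely many infinite binary inputs. It can be simulated by a machine with binary stacks: one for each input, two for the work tape, and one that holds a code of the control state. We take these codes to have a common length and to begin with the digit $1$. A configuration is a point of $\Omega^k$ for some $k$, and a step is given by finitely many rules (\ref{eq:rule}), none of which applies in a halting state. Add a loop at the all-zero tuple, which no run reaches. By the claim, the set of configurations with an infinite run is definable. Fixing the initial contents of the last three stacks by affine equations, we conclude that the set of inputs on which the machine never halts is definable.

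Finally, let $K\subseteq[0,1]^d$ be compact. The map $c(\omega)+2c(\omega')+4c(\omega'')$ is continuous from $\Omega^3$ onto $[0,1]$. Applying it in each coordinate, we see that $K$ is the image of a closed set $\widetilde K\subseteq\Omega^{3d}$ under a map with a definable graph. Let $U_1,U_2,\dots$ be a computable list of the cylinders of $\Omega^{3d}$. There is a machine that, on input $(\omega,\theta)\in\Omega^{3d}\times\Omega$, halts if and only if some $n$ satisfies $\theta_n=1$ and $\omega\in U_n$. Let $\theta^*_n=1$ precisely when $U_n\cap\widetilde K=\emptyset$. Since $\widetilde K$ is closed, the machine runs forever on $(\omega,\theta^*)$ if and only if $\omega\in\widetilde K$. The condition $c(\theta)=c(\theta^*)$ is an affine equation. Therefore $\widetilde K$ is definable, and so is $K$.
\end{proof}

\section{The Proof of Theorem \ref{thm:main}}

The conditions are necessary by Proposition \ref{prop:nec}. Let $(F,E,E')$ satisfy them, and let $s_0$ be the source that Theorem \ref{thm:sa} provides for $F$.

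We need two more quiet states. The state $s_T$ pays $0$ and moves to an absorbing state with payoff $(1,1)$, so its only payoff is $(\lambda,\lambda)$. At the state $s_H$, player 1 either ends the game with payoff $(0,0)$, or moves, with stage payoff $0$, to a state where player 2 chooses between the permanent payoffs $(1,1)$ and $(-1,-1)$. Then $\Esp(s_H)=\{(\lambda,\lambda)\}$, whereas the threat of $(-1,-1)$ puts $(0,0)$ in $\Ene(s_H)$.

By Theorem \ref{thm:compact}, the closure of the graph of $E$ in $[0,1]^{1+N}$ is the projection of the solutions of some system to variables $(z_0,\dots,z_N)$. Since $E$ is regular, the section of this set at $z_0=\lambda\in(0,1)$ is $E(\lambda)$. Take the links of Lemma \ref{lem:links} for this system, together with
\[ (\eta_0,\xi_0)\to s_T,\qquad(0,0)\to s_D,\qquad(1,1)\to s_D. \]
Let the output be $(\eta_1,\xi_2,\dots,\xi_N)$, and let $s_1$ be the state given by Lemma \ref{lem:ver} with default $s_0$. For $*\in\{{\rm sp},{\rm ne}\}$ we have $Z(E^*)=Z(\conv E^*)=E(\lambda)$. A stationary equilibrium has only one payoff at $s_D$, so it cannot satisfy the last two links, and $Z(v)=\emptyset$. As $F(\lambda)\subseteq E(\lambda)$, the equilibrium triple at the source $s_1$ is $(F,E,E)$.

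Repeat this construction with $E'$ in place of $E$, with default $s_1$, and with the additional link $(0,0)\to s_H$. Now $Z(\Ene)=Z(\conv\Ene)=E'(\lambda)$, while $Z(\conv\Esp)$ and all the sets $Z(v)$ are empty. By Lemma \ref{lem:ver}(a,c), the equilibrium triple at the new state is $(F,E,E')$. We take it as the initial state, and the proof is complete.

\section{Final Remarks}

A finite game can hold an arbitrary compact set because one real constant, $c(\theta^*)$, holds infinitely many bits. The irregularity of equilibrium payoffs does not rest on such constants, however. Suppose that $F\equiv\{0\}$, that $E=E'$, and that the complement of the closure of the graph of $E$ is the union of a computable list of open rational boxes. Then $\widetilde K$ is itself the set of inputs on which some machine never halts, and $\theta^*$ is not needed. Take for $s_0$ a source from which all payoffs are $0$. All other constants in the construction can be chosen rational, so the game has rational payoffs and transitions.

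Our games rely on exact indifferences and on absorbing states. Theorem \ref{thm:main} thus leaves open which correspondences arise from generic games, from irreducible games, and from repeated games, where the folk theorem imposes further restrictions.

\end{document}
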